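# High-Order AC Voltage Prediction on Wide Radial Feeders Takes Exactly $h-1$ Rounds of Smooth Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Voltage prediction on distribution grids requires information to cross long radial paths. Wei et al. (2026) show that, under the linearized model LinDistFlow, added communication edges reduce the number of message passing rounds on a feeder of depth $h$ to $2\lceil\log_2 h\rceil$. In this work, we show that this speedup does not extend to the AC equations. We consider networks with smooth messages, aggregated by sums or softmax attention, on any communication graph. For each $h\ge2$ we give an order $k$ such that matching the AC voltages to order $k$ on the complete $b$-ary feeder takes $h-1$ rounds, once $b$ exceeds a polynomial in the network width. With enough width, $h-1$ rounds attain any prescribed order at zero load on every feeder. We also prove that exact prediction takes at least $(1-o(1))\log_2\log_2\log_2N$ rounds on every $N$-bus feeder, provided branching and width are at most $2^{\sqrt{\log_2N}}$. The lower bounds hold for all positive resistances with a common reactance-to-resistance ratio, and for almost all other impedances. They apply only to very large feeders, of size triply exponential in the number of rounds.

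## 1 Introduction

Distribution feeders are deep and sparse, so a graph neural network that follows the physical lines needs many layers to relate distant buses. A common remedy is to add edges that carry messages but no power. Wei et al. (2026) use such edges in their model Mycelium and support them with a theoretical result. Their Proposition 1 constructs a linear learner that evaluates LinDistFlow exactly in $2\lceil\log_2h\rceil$ rounds, using links to ancestors at power-of-two distances.

That guarantee concerns a linearized grid, while the models it motivates are nonlinear and are trained on AC simulations. LinDistFlow is the first-order Taylor polynomial of the AC voltage map. This raises the question of whether better edges, attention, or richer node updates can give a similar speedup at every order.

We show that they cannot. Our main contributions are:

- **An exact round count.** On sufficiently wide feeders of depth $h$, high-order AC prediction by a smooth network of given width needs $h-1$ rounds, even on the complete graph. This is optimal, and physical edges alone achieve it for the first bus (Theorem 1).

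- **A lower bound on every large feeder.** If branching and width are at most $2^{\sqrt{\log_2N}}$, the number of rounds needed for exact prediction grows without bound. This holds for every topology, including a single path (Theorem 2).

- **An error floor under the squared loss.** In both settings, a fixed smooth architecture built from the usual elementary functions has a loss floor when it has too few rounds. No choice of weights removes the floor (Corollary 3).

- **Algebraic formulas inside power flow.** The proofs show that a lightly loaded feeder can evaluate algebraic formulas in the Taylor coefficients of a single voltage. Only the loads are chosen, while the topology and resistances are given (Appendix C).

The lower bounds assume a common reactance-to-resistance ratio or generic impedances.

## 2 Related Work

**Message passing for power flow.** Wei et al. (2026) compare their hierarchical learner with linear predictors confined to physical edges. Ravi (2026) bounds the number of hops needed for DC sensitivities using receptive fields. Delle Femine et al. (2026) build a hierarchical exchange into a network for AC power flow. Receptive field arguments give no obstruction once every pair of buses is joined. AC feasibility on trees is NP-hard (Lehmann et al., 2016), but our lower bounds concern the ordinary high-voltage solution, even near zero load.

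**Depth lower bounds for neural networks.** Loukas (2020) and Alon and Yahav (2021) derive limitations from bottlenecks of a given graph. Chen et al. (2024) prove unconditional lower bounds for finite-precision decoder-only transformers, using the causal mask. Our networks have no mask and compute with real numbers, and we use smoothness instead. Rolnick and Tegmark (2018) earlier compared Taylor coefficients to bound the size of shallow smooth networks.

**Algebraic complexity.** The closest work on the side of technique is that of Limaye, Srinivasan and Tavenas (2021). They proved lower bounds and a depth hierarchy for constant-depth algebraic circuits by applying the rank method of Nisan and Wigderson (1997) to variable sets of unequal sizes. Bhargav et al. (2022) refined the choice of sizes. Appendix B adapts this method, and its rank measure and continued fraction construction are due to that line of work. We prove the version we need because the count of rounds must be exact. Our simulation on paths uses the commutator idea of Ben-Or and Cleve (1992). To our knowledge, the simulation of formulas by power flow and the resulting round counts are new.

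## 3 Task Overview and Network Model

### 3.1 The Prediction Task

A *feeder* is a tree on buses $0,1,\dots,N$, with $N\ge2$, rooted at the source $0$, whose only child is bus $1$. Its depth $h$ is the largest number of lines on a root path. In the *complete $b$-ary feeder*, every bus at depths $1,\dots,h-1$ has $b$ children.

The line into bus $j$ has impedance $r_j+\mathrm ix_j$ with $r_j>0$. The feeder has a *common ratio* if $x_j=\chi r_j$ for one constant $\chi$. Let $R_{ij}$ and $X_{ij}$ be the total resistance and reactance shared by the root paths of $i$ and $j$. With source voltage $1$ and injections $s_j=p_j+\mathrm iq_j$, the AC equations are

$$
V_i=1+\sum_{j=1}^N(R_{ij}+\mathrm iX_{ij})\,\overline{s_j/V_j}. \tag{1}
$$

Write $\mathbf z=(\mathbf p,\mathbf q)$. Let $\Omega\subset\mathbb R^{2N}$ be a bounded open box containing $\mathbf0$, over which the solution through $\mathbf V=\mathbf1$ continues with nonsingular Jacobian. The task is to predict the squared magnitudes $v_i(\mathbf z)=|V_i|^2$, which are analytic on $\Omega$. Their first-order Taylor polynomial at $\mathbf 0$ is the LinDistFlow map $\mathbf1+2\mathbf R\mathbf p+2\mathbf X\mathbf q$.

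### 3.2 Message Passing Networks

A network has $\widehat N\le N^2$ nodes, consisting of the buses and any virtual nodes. Bus $i$ starts with memory $\mathbf y_i^0=(p_i,q_i)$. The source and the virtual nodes start with zeros. A network with $L$ rounds and width $d$ computes

$$
\mathbf y_i^{\ell}=\Big(\mathbf y_i^{\ell-1},\ \sum_j\psi^\ell_{ij}\big(\mathbf y_i^{\ell-1},\mathbf y_j^{\ell-1}\big)\Big),\qquad \widehat v_i=\varphi_i(\mathbf y_i^L), \tag{2}
$$

where each $\psi^\ell_{ij}$ takes values in $\mathbb R^d$. The functions $\psi^\ell_{ij}$ and $\varphi_i$ are arbitrary smooth functions, defined on open sets containing all arguments that arise for $\mathbf z\in\Omega$. They may depend on the whole topology and all impedances. A missing edge is a zero message, so (2) covers every communication graph.

Softmax attention is a ratio of two such sums. Node updates such as GELU layers and layer normalization can be absorbed into the next message. A layer of Mycelium's backbone, applied to one snapshot of bus injections, is therefore one round.

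A network has *order $\kappa$ at $\mathbf z^0$* if $\widehat{\mathbf v}(\mathbf z)-\mathbf v(\mathbf z)=o(\|\mathbf z-\mathbf z^0\|^\kappa)$. In these terms, Wei et al. attain order one at $\mathbf0$ with $2\lceil\log_2h\rceil$ rounds and width two.

## 4 Round Complexity of AC Prediction

Appendix B defines, for each $H\ge1$, an integer $k_H$ with $2\le k_H\le2^{8H2^H}$. Call a subset of $\Omega$ *full* if it contains $\mathbf 0$ and its complement has measure zero.

### 4.1 Wide Feeders

**Theorem 1 (Exact round count).** *Let $h\ge2$ and $k=k_{h-1}$.*

*(a) On every feeder of depth $h$ and for every $\kappa\ge1$, some network with $h-1$ rounds and width $(h+1)\kappa$ has order $\kappa$ at $\mathbf0$.*

*(b) Consider the complete $b$-ary feeder of depth $h$, with any positive resistances and a common ratio. If $b\ge(8khd)^{4k^2}$, there is a full subset of $\Omega$ at no point of which any network of width $d$ with at most $h-2$ rounds has order $k$.*

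For $d\ge(h+1)k$ and such $b$, the optimal number of rounds for order $k$ at $\mathbf0$ is thus exactly $h-1$. The lower bound already holds for $v_1$, which physical edges compute to the same order in $h-1$ rounds. For that bus, communication edges do not save a single round. For every $h\ge10$, the theorem rules out the budget $2\lceil\log_2h\rceil$.

### 4.2 Arbitrary Feeders

**Theorem 2 (Every large feeder).** *Let $H\ge1$, $k=k_H$ and $C=8H^2(\lceil\log_2k\rceil+1)$. Consider any feeder with a common ratio and at most $\Delta$ children per bus. If*

$$
N\ge\max\{\Delta,(8kHd)^{2k}\}^{Ck},
$$

*there is a full subset of $\Omega$ at no point of which any network of width $d$ with fewer than $H$ rounds has order $k$.*

*In particular, if $\Delta,d\le2^{\sqrt{\log_2N}}$, exact prediction on any nonempty open subset of $\Omega$ requires at least $(1-o(1))\log_2\log_2\log_2N$ rounds.*

On the complete graph, LinDistFlow takes one round on every feeder. The growth in Theorem 2 is therefore caused entirely by the nonlinear terms.

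### 4.3 Error Floor for Trained Models

An *architecture* is a family of networks $\widehat{\mathbf v}_\theta$ with fixed rounds and width, indexed by finitely many real weights. It is *tame* if $(\theta,\mathbf z)\mapsto\widehat{\mathbf v}_\theta(\mathbf z)$ is definable in an o-minimal expansion of the real field. Every formula built from arithmetic, square roots, $\exp$ and $\operatorname{erf}$ qualifies (Wilkie, 1999).

Let $\mathcal D$ be a distribution on $\Omega$ whose density is bounded below by a positive constant on some open box. At loading level $t\in(0,1]$, the loss is

$$
\mathcal L_t(\theta)=\tfrac12\,\mathbb E_{\mathbf z\sim\mathcal D}\big\|\widehat{\mathbf v}_\theta(t\mathbf z)-\mathbf v(t\mathbf z)\big\|^2 .
$$

**Corollary 3 (Error floor).** *Fix a tame architecture whose rounds and width are excluded by Theorem 1(b) or Theorem 2. There is $c>0$, depending on the feeder, the architecture and $\mathcal D$, such that $\inf_\theta\mathcal L_t(\theta)\ge c\,t^{2k}$ for all $t\in(0,1]$.*

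The weights are unbounded and may be retrained at each loading level. By comparison, the network of Theorem 1(a) with $\kappa=k$ has loss $O(t^{2k+2})$.

**Scope.** For each topology, the three lower bounds also hold for almost every impedance vector without a common ratio (Appendix D). Some regularity assumption is necessary. With merely continuous messages, the superposition theorem of Kolmogorov (1957) gives exact prediction on a closed box in two rounds of width five.

The obstruction appears only at high order, since fixed-point iteration of (1) attains order $L$ in $L$ rounds on the complete graph. The feeders required are far larger than real ones, and the constant $c$ is not explicit. We make no claim about accuracy on existing benchmarks, and we do not know whether Theorem 2 is tight.

## 5 Conclusion

Communication edges give an exponential saving in rounds for LinDistFlow. For high-order AC prediction by smooth networks on sufficiently wide feeders, the optimal count returns to $h-1$ whatever edges are added. The linearity assumption in Proposition 1 of Wei et al. therefore cannot be dropped. The optimal count on long paths, and at low orders, remains open.

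## References

- U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. ICLR, 2021.
- M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.
- C. S. Bhargav, S. Dutta and N. Saxena. Improved lower bound, and proof barrier, for constant depth algebraic circuits. MFCS, 2022.
- L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- C. Delle Femine et al. Building a hierarchical exchange into a graph neural network for power flow. arXiv:2609.26603, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 1957.
- K. Lehmann, A. Grastien and P. Van Hentenryck. AC-feasibility on tree networks is NP-hard. *IEEE Trans. Power Syst.*, 2016.
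- N. Limaye, S. Srinivasan and S. Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. FOCS, 2021.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity*, 1997.
- N. Ravi. What sets the depth of a graph neural network on a power grid: topology, line weights and their arrangement. arXiv:2612.00581, 2026.
- D. Rolnick and M. Tegmark. The power of deeper networks for expressing natural functions. ICLR, 2018.
- A. Trias. The holomorphic embedding load flow method. IEEE PES General Meeting, 2012.
- Z. Wei, S. Bose, H. Hilmarsson, E. Carnio and D. Suri. Mycelium: A generalizable cross-grid multi-task model for electrical distribution systems. arXiv:2609.33120, 2026.
- A. J. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Math.*, 1999.

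## A Prediction in $h-1$ Rounds

The construction combines the classical backward and forward sweep with a power series in the loading, as in Trias (2012).

**Proof of Theorem 1(a).** Scale all injections by a real parameter $t$, and work with series in $t$ modulo $t^{\kappa+1}$. Let $G_u(t)$ be the complex power drawn by the subtree of $u$ when $|V_u|=1$. When the parent of $u$ is held at magnitude one, let $\widehat G_u(t)$ be the power entering the line into $u$, and let $W_u(t)=|V_u|^2$.

The circuit equations are unchanged when voltages are multiplied by $c$ and powers by $|c|^2$. At squared magnitude $v$, the subtree therefore draws $vG_u(t/v)$. With $\zeta_u=r_u+\mathrm ix_u$, power balance and Ohm's law give

$$
G_u=-ts_u+\sum_{u'\text{ child of }u}\widehat G_{u'},\qquad
W_u=\big|1-\zeta_u\overline{\widehat G_u}\big|^2,\qquad
\widehat G_u=W_u\,G_u(t/W_u)+\zeta_u|\widehat G_u|^2 .
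$$

The series $G_u$ and $\widehat G_u$ have no constant term. Hence the last two equations determine the coefficients of $\widehat G_u$ and $W_u$ one at a time, as polynomials in the real and imaginary parts of those of $G_u$.

Each bus sends $\widehat G_u$ to its parent as soon as it knows $G_u$. A bus at depth $j$ then knows $G_u$ after round $h-j$. In round $h-1$, send the summands of $G_1$ to every bus. In the same round, send each bus the series $W_u$ for every $u\ne1$ on its root path, in separate coordinates. This needs width at most $2\kappa+(h-1)\kappa$.

Each bus now computes $W_1$. Starting from $v_0=1$, it applies $v_u=v_{\mathrm{parent}}\,W_u(t/v_{\mathrm{parent}})$ along its root path. Evaluating the truncated series at $t=1$ gives the degree-$\kappa$ Taylor polynomial of its squared voltage. The computation of $v_1$ uses only physical edges. ∎

## B A Rank Bound for Smooth Networks

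**Parameters.** Fix $H\ge1$ and put $K=2^{10H}$. Start from $\boldsymbol\omega_{-1}=(0,1)$ and $\boldsymbol\omega_0=(1,0)$, and let $D_j$ denote the sum of the entries of $\boldsymbol\omega_j$. For $0\le j<H$, set

$$
\boldsymbol\omega_{j+1}=m_{j+1}\boldsymbol\omega_j+\boldsymbol\omega_{j-1},\qquad m_1=1,\qquad m_{j+1}=8KD_{j-1}\quad(j\ge1).
$$

Define $k=k_H=D_H$. Since $D_1=2$ and $D_{j+1}\le9KD_j^2$, we have $\log_2k\le2^{H-1}\log_2(18K)\le8H2^H$. The constant $C$ of Theorem 2 thus satisfies

$$
5CH\le360H^42^H\le K. \tag{3}
$$

Next put $\beta_H=0$, $\beta_{H-1}=1$, and $\beta_{j-1}=m_{j+1}\beta_j+\beta_{j+1}$ for $0\le j<H$. The two recursions show that $D_{j+1}\beta_j+D_j\beta_{j+1}$ is independent of $j$, so it equals $k$. As $D_j$ is nondecreasing and $\beta_j$ is nonincreasing,

$$
\frac{k}{2D_{j+1}}\le\beta_j\le k\qquad(-1\le j<H). \tag{4}
$$

Split the *positions* $[k]$ into positive and negative ones, with counts $\boldsymbol\omega_H$. Give positive positions weight $w_a=\beta_0$ and negative positions weight $w_a=-\beta_{-1}$. Write $w(A)=\sum_{a\in A}w_a$. By induction, a set with counts $\boldsymbol\omega_j$ has weight $(-1)^j\beta_j$. In particular, $w([k])=0$.

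**Lemma 4 (Small sets are unbalanced).** *If $0\le j<H$ and $0<|A|\le D_{j+1}/2$, then $|w(A)|\ge|A|\beta_j/D_j$.*

*Proof.* Consecutive vectors $\boldsymbol\omega_j,\boldsymbol\omega_{j+1}$ form a basis of $\mathbb Z^2$. Write the counts of $A$ as $x\boldsymbol\omega_j+y\boldsymbol\omega_{j+1}$, so that $|A|=xD_j+yD_{j+1}$. If $y\le0$, then $xD_j\ge|A|$. If $y\ge1$, then $xD_j\le|A|-D_{j+1}\le-|A|$. In both cases $xy\le0$ and $|x|\ge|A|/D_j$. Hence $|w(A)|=|x\beta_j-y\beta_{j+1}|\ge|x|\beta_j\ge|A|\beta_j/D_j$. ∎

**Variables and rank.** Fix an integer $n\ge4$. Position $a$ has variables $\xi_{a,\sigma}$, indexed by strings $\sigma$ of $|w_a|$ digits from $[n]$. Let $\mathcal A$ be the real polynomial ring in these variables, modulo all products of two variables from the same position, including squares.

For $A\subseteq[k]$, let $\mathcal A_A$ be spanned by the monomials with exactly one variable from each position in $A$. Then $\mathcal A=\bigoplus_A\mathcal A_A$, and $\mathcal A_A\mathcal A_B=0$ when $A$ meets $B$. The ideal $\mathfrak n=\bigoplus_{A\ne\emptyset}\mathcal A_A$ satisfies $\mathfrak n^{k+1}=0$.

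Arrange the coefficients of $f\in\mathcal A_A$ in a matrix. Rows are indexed by the digits of the positive positions, and columns by those of the negative positions. Let $\mu(f)$ be its rank divided by $n^{\sum_{a\in A}|w_a|/2}$. Three facts hold.

- The measure $\mu$ is subadditive and does not increase under scalar multiplication.
- It is multiplicative over disjoint position sets, because the matrix of a product is a Kronecker product.
- It satisfies $\mu(f)\le n^{-|w(A)|/2}\le1$, because rank is at most the smaller dimension.

**The hard polynomial.** A *block of level $j$* is a set of positions with counts $\boldsymbol\omega_j$. Starting from $[k]$, split each block $B$ of level $j\ge1$ into blocks $B_1,\dots,B_{m_j}$ of level $j-1$ and one block $B_0$ of level $j-2$.

For a block of level $j$ and a string $\sigma\in[n]^{\beta_j}$, put $P_{\{a\}}[\sigma]=\xi_{a,\sigma}$ if $j\le0$. If $j\ge1$, put

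$$
P_B[\sigma]=\sum_{\sigma_1,\dots,\sigma_{m_j}\in[n]^{\beta_{j-1}}}P_{B_0}[\sigma_1\cdots\sigma_{m_j}\sigma]\ \prod_{i=1}^{m_j}P_{B_i}[\sigma_i]. \tag{5}
$$

This is a sum of at most $n^{\beta_{j-2}}\le n^k$ products, each with $m_j+1\le k$ factors. Let $P=P_{[k]}$, where the string is empty.

By induction, a block of level $j$ has $\beta_j$ free digits, all in positions of sign $(-1)^j$. Each of its other digits is paired with one digit in a position of the opposite sign. The polynomial $P_B[\sigma]$ is the sum of the monomials in which the free digits read $\sigma$ and paired digits agree. The full block has no free digits, so *the matrix of $P$ is a permutation matrix*.

**Derivatives of a network.** Fix $\mathbf z^0\in\Omega$ and a linear map $E$ from the variables to $\mathbb R^{2N}$. For a smooth function $g$, let $[g]\in\mathcal A$ be the image of the Taylor series of $g(\mathbf z^0+E\xi)$, with components $g_A\in\mathcal A_A$. Let $M(g;\mathbf z^0)$ be the square matrix of $g_{[k]}$. Its entries are fixed linear combinations of the $k$-th partial derivatives of $g$ at $\mathbf z^0$.

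**Lemma 5 (Rank bound).** *Suppose $n\ge(8kHd)^{2k}$ and $\widehat N\le n^{4Ck}$. Every output $g$ of a network with width $d$ and at most $H-1$ rounds satisfies $\det M(g;\mathbf z^0)=0$, for all $E$ and $\mathbf z^0$.*

*Proof.* Pad the network to $H-1$ rounds with zero messages. Every function in (2) has at most $\alpha=4Hd$ scalar arguments. By the chain rule, for $A\neq\emptyset$, the $A$-component of a smooth function of $g^1,\dots,g^\alpha$ is a linear combination of at most $(k\alpha)^k$ products

$$
g^{i_1}_{A_1}\cdots g^{i_r}_{A_r},\qquad A_1,\dots,A_r\text{ a partition of }A. \tag{6}
$$

The hypotheses and (3) give $(k\alpha)^k\le n^{1/2}/2$ and $\Gamma:=\widehat N(k\alpha)^k\le n^{Kk/H}$.

We claim that, for $0\le\ell\le H-1$, every memory coordinate $g$ after round $\ell$ satisfies

$$
\mu(g_A)\le\Gamma^\ell n^{-Kk}\qquad\text{whenever }|A|>D_{\ell+1}/2. \tag{7}
$$

For $\ell=0$, the coordinate is linear and $|A|\ge2$, so $g_A=0$. For $\ell\ge1$, older coordinates inherit the bound. A new coordinate is a combination of at most $\Gamma$ products (6), whose factors come from round $\ell-1$.

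If some $|A_i|>D_\ell/2$, the product has $\mu\le\Gamma^{\ell-1}n^{-Kk}$ by induction. Otherwise Lemma 4 applies to every part with $j=\ell-1$. Using (4) and $D_{\ell+1}\ge m_{\ell+1}D_\ell$,

$$
\sum_i|w(A_i)|\ge\frac{|A|\,\beta_{\ell-1}}{D_{\ell-1}}\ge\frac{kD_{\ell+1}}{4D_\ell D_{\ell-1}}\ge2Kk .
$$

The product then has $\mu\le n^{-Kk}$. Summing over the products proves (7).

The output's $[k]$-component is a combination of at most $(k\alpha)^k$ products (6), since the readout involves no sum over nodes. If some part exceeds $D_H/2$, then (7) gives $\mu\le\Gamma^{H-1}n^{-Kk}\le n^{-Kk/H}\le n^{-1/2}$. Otherwise Lemma 4 with $j=H-1$ gives $\sum_i|w(A_i)|\ge k/D_{H-1}\ge1$, and again $\mu\le n^{-1/2}$. Thus $\mu(g_{[k]})\le1/2$, whereas a nonsingular matrix has $\mu=1$. ∎

## C Evaluating Formulas with Power Flow

**Loads and currents.** Assume a common ratio $\chi$ and take $\mathbf z^0=\mathbf0$. Assign each bus a *load* $F_j$, a real linear form in the variables, and set $s_j=-F_j(1+\mathrm i\chi)/(1+\chi^2)$. This defines $E$. Near zero, the solution of (1) is then real and satisfies

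$$
V_i=1-\sum_jR_{ij}F_j/V_j .
$$

This is a resistive circuit in which bus $j$ draws current $F_j/V_j$. The Taylor images $[V_i]$ satisfy the same equations in $\mathcal A$.

A *subtree* consists of a bus and all its descendants. Hold its top bus at a voltage $V\in1+\mathfrak n$. Its equations have a unique solution in $1+\mathfrak n$, because each fixed-point iteration determines one more degree.

We say that the subtree *draws* $f\in\mathfrak n$ if its total current is $\sum_Af_AV^{1-2|A|}$ for every such $V$. It *realizes* $f$ if, for each real $\lambda$, some loads make it draw $\lambda f$. A single bus realizes any linear form, and drawn elements add at a junction. Loads that we do not specify are zero.

**Lemma 6 (A line multiplies).** *Suppose a subtree draws $f_1+\dots+f_m$, where $f_i\in\mathcal A_{A_i}$ and the $A_i$ are disjoint and nonempty. Seen through a series resistance $r>0$, it draws*

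$$
\sum_{\emptyset\ne S\subseteq[m]}\gamma_S\,r^{|S|-1}\prod_{i\in S}f_i ,
$$

*where the $\gamma_S>0$ depend only on the sizes $|A_i|$, and $\gamma_{\{i\}}=1$.*

*Proof.* Let $W$ be the upstream voltage and $I$ the current. Put $J=rI/W$ and $y_i=rf_iW^{-2|A_i|}$. The subtree's voltage is $W(1-J)$, so

$$
J=\sum_iy_i(1-J)^{1-2|A_i|}.
$$

Each power of $1-J$ here has positive Taylor coefficients, and $y_i^2=0$. Iteration gives $J=\sum_S\gamma_S\prod_{i\in S}y_i$, with nonnegative coefficients and $\gamma_{\{i\}}=1$. The linear term in $J$ gives $\gamma_S\ge\gamma_{S\setminus\{i\}}$ when $|S|\ge2$ and $i\in S$, so all coefficients are positive. Substituting $I=WJ/r$ finishes the proof. ∎

The case $m=1$ shows that an element of a single $\mathcal A_A$ passes through lines unchanged.

**Lemma 7 (Wide feeders).** *If $b\ge n^{2k}$, the subtree of bus $1$ in the complete $b$-ary feeder of depth $H+1$ realizes $P$.*

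*Proof.* We show by induction on $j\ge1$ that any $2^kn^k$ children of a bus of height at least $j$, together with their lines, realize any $P_B[\sigma]$ of level $j$. By (5), it suffices to realize one product $f_1\cdots f_m$ with $2^m-1$ children.

Assign one child to each nonempty $S\subseteq[m]$. This child can draw $\sum_{i\in S}\lambda_if_i$ for any scalars $\lambda_i$. It uses its own load for the linear factors. For the other factors it uses disjoint groups of its own children, of which there are enough because $k2^kn^k\le n^{2k}$.

By Lemma 6, its line delivers any desired multiple of $\prod_{i\in S}f_i$, together with products over proper subsets of $S$. Process the sets $S$ in order of decreasing size. Use $S=[m]$ to supply the desired multiple of the full product. Use each later $S$ to cancel the accumulated multiple of $\prod_{i\in S}f_i$. Only the full product remains. Finally, bus $1$ has height $H$. ∎

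**Lemma 8 (Long paths).** *If the feeder has depth at least $\Lambda:=n^{3kH}$, the subtree of bus $1$ realizes $P$.*

*Proof.* Number the buses of a downward path from bus $1$ as $1,\dots,\Lambda$. Let $0=\rho_1<\rho_2<\cdots$ be their resistances from bus $1$. Let $I_j$ be the current drawn by buses $j,\dots,\Lambda$, and put $U_j=V_j+\rho_jI_j$. Set $(U_{\Lambda+1},I_{\Lambda+1})=(V_\Lambda,0)$.

Ohm's law gives $V_j=U_{j+1}-\rho_jI_{j+1}$. Hence $(U_j,I_j)$ is obtained from $(U_{j+1},I_{j+1})$ by the map

$$
(U,I)\longmapsto(U,I)+F_j\,\frac{(\rho_j,1)}{U-\rho_jI}=(U,I)+F_j\sum_{e=0}^{k}\rho_j^{\,e}\,Z_{e,1}(U,I) \tag{8}
$$

on $(1+\mathfrak n)\times\mathfrak n$. Here, for integers $\delta,e\ge1$,

$$
Z_{0,\delta}=\big(0,\ U^{1-2\delta}\big),\qquad Z_{e,\delta}=\Big(\tfrac{e}{e+2\delta-2}\,I^{e-1}U^{2-2\delta-e},\ \ I^eU^{1-2\delta-e}\Big).
$$

The geometric series in (8) stops because $F_jI^k=0$. With $[Y,Y']=(DY')Y-(DY)Y'$, differentiation gives, for all $e\ge0$,

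$$
[Z_{0,\delta},Z_{e+1,\delta'}]=\frac{(e+1)(e+2\delta+2\delta'-2)}{e+2\delta'-1}\,Z_{e,\delta+\delta'}. \tag{9}
$$

The coefficient in (9) is positive.

Say that $f\in\mathcal A_A$ has *cost at most $T$* if the following holds for every $e\ge0$ and every real $\lambda$. Any $T$ consecutive buses can be loaded so that their composite map is $x\mapsto x+\lambda fZ_{e,|A|}(x)$. We bound the costs in three steps.

*Sums.* If $f,f'\in\mathcal A_A$, then $ff'=0$. The maps $x+fY(x)$ and $x+f'Y'(x)$ therefore compose to $x+fY(x)+f'Y'(x)$. So costs add under sums.

*Variables.* Load $k+1$ consecutive buses with multiples $\lambda_j\xi$ of one variable. By the preceding observation, their maps (8) compose to

$$
x+\xi\sum_{e'=0}^k\Big(\sum_j\lambda_j\rho_j^{\,e'}\Big)Z_{e',1}(x).
$$

The $\rho_j$ are distinct, so the Vandermonde system can isolate any $e\le k$ with any coefficient. For $e>k$, the required map is the identity. A variable thus costs at most $k+1$.

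*Products.* Let $f\in\mathcal A_A$ and $g\in\mathcal A_B$ with $A,B$ disjoint. Put $\Phi(x)=x+fY(x)$ and $\Psi(x)=x+gY'(x)$. Since $f^2=g^2=0$, the inverses are obtained by negating $f$ and $g$, and

$$
\Psi^{-1}\Phi^{-1}\Psi\Phi(x)=x+fg\,[Y,Y'](x).
$$

Take $Y=Z_{0,|A|}$ and $Y'=Z_{e+1,|B|}$, and rescale $f$. By (9), the cost of $fg$ is at most twice the sum of the costs of $f$ and $g$.

Each level of (5) therefore multiplies the cost by at most $4^kn^k\le n^{2k}$. So $P$ costs at most $(k+1)n^{2kH}\le\Lambda$. With $e=0$, the path sends $(V_\Lambda,0)$ to $(V_\Lambda,\lambda PV_\Lambda^{1-2k})$. Since $U_1=V_1$, it draws $\lambda P$. ∎

**Lemma 9 (All feeders).** *If $\Delta\le n$ and $N\ge n^{Ck}$, the subtree of bus $1$ realizes $P$.*

*Proof.* By Lemma 8, we may assume the depth is less than $\Lambda$.

A subtree with at least $m\Lambda\Delta T$ buses contains $m$ disjoint subtrees with at least $T$ buses each. To see this, mark the buses whose subtrees have at least $T$ buses. The lowest marked buses have disjoint subtrees. If there are fewer than $m$ of them, then fewer than $m\Lambda$ buses are marked. The total size is then less than $m\Lambda(1+\Delta(T-1))\le m\Lambda\Delta T$, a contradiction.

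Say that $T$ *suffices* for $f$ if every subtree with at least $T$ buses realizes $f$. One bus suffices for a variable. Put $Q=2\Lambda\Delta\le n^{4kH}$.

*Sums.* Suppose $T$ suffices for each of $m\le n^k$ elements of one $\mathcal A_A$. Then $m\Lambda\Delta T\le Q^2T$ suffices for their sum, since these elements pass through lines unchanged and add at junctions.

*Products.* Suppose $T$ suffices for $f$ and $g$, which use disjoint position sets. A subtree with at least $Q^2T$ buses contains two disjoint subtrees, each containing two disjoint subtrees with at least $T$ buses. Make the first pair draw $\lambda f$ and $g$, and the second pair draw $-\lambda f$ and $-g$.

Let $u_1$ and $u_2$ be the junctions at which the two pairs meet, and let $u$ be their lowest common ancestor. The paths from $u$ to $u_1$ and $u_2$ share no line, and have resistances $\varrho_1,\varrho_2>0$. By Lemma 6, the terms $\pm\lambda f$ and $\pm g$ cancel at $u$. What remains is $\gamma_{\{1,2\}}(\varrho_1+\varrho_2)\lambda fg$, which passes unchanged to the top. Hence $Q^2T$ suffices for $fg$.

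Evaluate each product in (5) by a balanced binary tree. One level then multiplies the required size by at most $Q^{2(\lceil\log_2k\rceil+1)}$. After $H$ levels, the size is at most $n^{Ck}$. ∎

## D Proofs of the Lower Bounds

**The common step.** Suppose the subtree of bus $1$ draws $P$. Since $P\mathfrak n=0$, its current is $P$. Therefore

$$
[V_1]=1-r_1P,\qquad[v_1]=1-2r_1P .
$$

Thus $M(v_1;\mathbf0)$ is a nonzero multiple of a permutation matrix. The function $\mathbf z\mapsto\det M(v_1;\mathbf z)$ is analytic on $\Omega$, so it is nonzero on a full set $\Omega'$.

A network of order $k$ at $\mathbf z^0\in\Omega'$ has $M(\widehat v_1;\mathbf z^0)=M(v_1;\mathbf z^0)$. This contradicts Lemma 5 whenever its hypotheses hold. It remains to choose $n$.

**Proof of Theorem 1(b).** Take $H=h-1$ and $n=\lfloor b^{1/(2k)}\rfloor\ge(8kHd)^{2k}$. Lemma 7 applies. Also $b<n^{4k}$, so $N\le2b^H\le n^{5kH}$. Hence $\widehat N\le n^{10kH}\le n^{4Ck}$, and Lemma 5 applies. ∎

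**Proof of Theorem 2.** Take $n=\lfloor N^{1/(Ck)}\rfloor\ge\max\{\Delta,(8kHd)^{2k}\}$. Then $n^{Ck}\le N<n^{2Ck}$, so Lemmas 9 and 5 both apply.

For the last assertion, fix $\varepsilon\in(0,1)$ and let $H=\lfloor(1-\varepsilon)\log_2\log_2\log_2N\rfloor$. Since $\log_2k=O(H2^H)$, both $k$ and $C$ are $(\log N)^{o(1)}$. The logarithm of the size threshold is then at most $(\log N)^{1/2+o(1)}$, so the hypothesis holds for large $N$. A network that is exact on a nonempty open set has order $k$ at some point of $\Omega'$. ∎

**General impedances.** Fix the map $E$ obtained for unit resistances and $\chi=0$. Iterating (1) shows that the Taylor coefficients of $v_1$ at $\mathbf0$ are polynomials in $(\mathbf r,\mathbf x)$. So $\det M(v_1;\mathbf0)$ is a polynomial in the impedances that does not vanish identically. It is therefore nonzero almost everywhere. This is the only property of the impedances used in the common step and in the proof below.

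**Proof of Corollary 3.** We use two standard facts about o-minimal structures (van den Dries, 1998). Derivatives of definable functions are definable. In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

The graph of the voltage solution is a connected component of the semialgebraic set of nonsingular solutions over $\Omega$. Hence $v_1$ is semialgebraic, and so definable.

Suppose the corollary fails, and let $\mathcal B$ be a box on which the density is bounded below. There are weights $\theta_i$ and levels $t_i\to t_*\in[0,1]$ such that

$$
g_i(\mathbf z)=t_i^{-k}\big(\widehat v_{\theta_i,1}-v_1\big)(t_i\mathbf z)
$$

tends to zero in $L^2(\mathcal B)$, and hence in measure. These functions are smooth and belong to one definable family.

Each first partial derivative $\partial g_i$ also tends to zero in measure. To see this, fix $\varepsilon,\eta>0$. The set $\{|g_i|\le\varepsilon,\ |\partial g_i|>\eta\}$ meets each line in the direction of $\partial$ in at most $m$ intervals, where $m$ is independent of $i,\varepsilon,\eta$ and the line. On each interval $g_i$ is monotone, so the interval has length at most $2\varepsilon/\eta$. By Fubini's theorem,

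$$
\operatorname{vol}\{|\partial g_i|>\eta\}\le\operatorname{vol}\{|g_i|>\varepsilon\}+O(m\varepsilon/\eta).
$$

Letting $i\to\infty$ and then $\varepsilon\to0$ proves the claim.

Repeating this argument, all $k$-th partial derivatives of $g_i$ tend to zero in measure. Along a subsequence, they tend to zero almost everywhere. The factor $t_i^{-k}$ cancels in these derivatives, so for almost every $\mathbf z\in\mathcal B$,

$$
M(\widehat v_{\theta_i,1};t_i\mathbf z)\longrightarrow M(v_1;t_*\mathbf z).
$$

Every matrix on the left is singular by Lemma 5. The limit is nonsingular for almost every $\mathbf z$, because $\Omega'$ has full measure and contains $\mathbf0$. This is a contradiction. ∎
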